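# A sharp threshold for cleaning covariance matrices with coupled auto-correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burda and Jarosz found the optimal cleaning of sample covariance eigenvalues when all variables share one auto-correlation matrix, and asked about general coupled correlations. We determine how far such cleaning can go for Gaussian data whose covariance is invariant under time shifts by $p$ steps ($p=1$ is stationarity). We assume that the dimension $N$ and the number of samples $T$ are comparable, and that the averaged spatial and temporal covariances are bounded. We also assume that the spectrum of the full space-time covariance lies between a positive constant and a constant times $N/r$. No decay of correlations is required. The minimax excess loss over the oracle cleaning is then at least of order $\min(1,p/r)^2$ and at most of order $(p/r)^a$, for an absolute constant $a>0$. Thus the oracle can be reached uniformly if and only if $r/p\to\infty$. The lower bound holds for every estimator. The upper bound comes from an explicit formula that uses the temporal singular vectors of the data. Two examples show that neither the sample covariance alone nor moving-window cross-validation can replace it.

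## I. Introduction

A record of $N$ centered quantities at $T$ instants forms an $N\times T$ matrix $Y=[y_{it}]$, from which one often wants their covariance matrix $C$. When $q=N/T$ is of order one, the sample estimator $E=YY^\top/T$ is noisy and its eigenvalues have to be cleaned. The right cleaning depends on how the samples are correlated in time.

These correlations usually differ from one direction to another. In a molecular simulation, soft modes relax slowly and stiff modes quickly. In a sensor array or a neural recording, different spatial patterns occupy different frequency bands. In a market, some assets follow others with a lag. Such data have a *coupled* covariance,
$$\langle y_{it}y_{js}\rangle=\mathcal C_{ijts}. \tag{1}$$
Even for a stationary process, (1) has of order $N^2T$ parameters, against $NT$ observed numbers.

Burda and Jarosz [1] solved the cleaning problem for the *sandwich model* $\mathcal C_{ijts}=C_{ij}A_{ts}$ and proposed (1) as a further step. We find the point at which that extension becomes impossible, for Gaussian data satisfying the bounds of Sec. II C. We also give a cleaning formula that works all the way up to that point.

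Angle brackets denote expectations. For matrices of any size we write $\operatorname{tr}=N^{-1}\operatorname{Tr}$, $\|B\|_2^2=\operatorname{tr}B^*B$ and $\operatorname{Im}B=(B-B^*)/2\mathrm i$. The operator norm is $\|B\|$.

## II. Covariance matrix estimators

### A. Oracle and regret

Write $Y/\sqrt T=\sum_i\sigma_ie_iv_i^\top$, so that $E$ has eigenvalues $\lambda_i=\sigma_i^2$ and eigenvectors $e_i$. A *rotationally-invariant estimator* (RIE) keeps the eigenspaces of $E$ and assigns them new eigenvalues $\hat\xi_i$. The RIE closest to $C$ is the *oracle* $\Xi^{\rm or}$, with
$$\xi_i=e_i^\top Ce_i .$$
For $N>T$, these numbers are averaged over the null space of $E$.

We measure an arbitrary estimator $\Xi$ by its *regret*,
$$\mathcal R(\Xi)=\big\langle\|\Xi-C\|_2^2-\|\Xi^{\rm or}-C\|_2^2\big\rangle .$$
For an RIE it equals $\langle N^{-1}\sum_i(\hat\xi_i-\xi_i)^2\rangle$.

### B. Known cleaning formulas

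Let $u$ be the large-$N$ boundary value of $T^{-1}\sum_j\lambda_j/(z-\lambda_j)$ at $z=\lambda$. The formula of Ledoit and Péché [2] for independent samples, and that of Burda and Jarosz [1] for the sandwich model with $\operatorname{Tr}A=T$, read
$$\xi=\frac{\lambda}{|1+u|^2},\qquad \xi=\lambda\,\frac{\operatorname{Im}\chi_A(u)}{\operatorname{Im}u}. \tag{2}$$
Here $\chi=\chi_A(u)$ solves $T^{-1}\operatorname{Tr}(\mathbb I-\chi A)^{-1}=1+u$. In [1] the parameters of $A$ are fitted by moving-window cross-validation. Related formulas for multiplicative noise and weighted samples appear in [3,4]. Individual eigenvectors are treated, for independent samples, in [5].

Beyond the sandwich model, limiting spectra are known for linear processes with commuting coefficients [6] and for finite sums of sandwiches [7]. Linear shrinkage has been adapted to weakly dependent samples [8,9]. The work closest to our upper bound is that of Xie and Johnstone [10]. They clean variance components in mixed models by estimating finitely many resolvent traces, weighted by known design matrices. In our setting the temporal structure is unknown and has a growing number of parameters.

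On the negative side, Efron [11] and Hoff [12] showed that row and column correlations are hard to tell apart in testing problems. We know of no earlier sharp threshold for cleaning under (1).

### C. The coupled model

Fix $\kappa\ge200$, and define the time-averaged and the space-averaged covariance,
$$C=\langle YY^\top\rangle/T,\qquad \bar A=\langle Y^\top Y\rangle/N .$$
Let $\mathcal G(p,r)$ be the set of centered Gaussian laws of $Y$ such that

- (a) $\mathcal C_{ij,t+p,s+p}=\mathcal C_{ijts}$ whenever the indices are in range;
- (b) $\|C\|\le\kappa$ and $\|\bar A\|\le\kappa$;
- (c) the $NT\times NT$ matrix $\mathcal C$ has its spectrum in $[1/\kappa,\ \kappa N/r]$.

To interpret $r$, take a stationary process with spectral density matrix $F(\omega)$, normalized so that its average over $\omega$ is $C$. Condition (c) holds if $1/\kappa\preceq F(\omega)\preceq\kappa N/r$. The total power at each frequency is of order $N$, so it is then shared by at least of order $r$ modes.

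**Theorem.** *Let $1/\kappa\le q\le\kappa/4$ and $1\le r\le N$, and let $T/p$ be an integer not smaller than 3. There are an absolute constant $a>0$, and constants $K,N_0$ depending only on $\kappa$, such that for $N\ge N_0$,*
$$10^{-7}\,q\,\min\Big(1,\frac pr\Big)^2\ \le\ \inf_\Xi\ \sup_{\mathcal G(p,r)}\mathcal R(\Xi)\ \le\ K\Big(\frac pr\Big)^a. \tag{3}$$
*The infimum runs over all measurable functions of $Y$. The lower bound remains true if the oracle is replaced by the best linear combination of $\mathbb I$ and $E$. The upper bound is achieved by the RIE (15).*

Within these classes, three cases show the scope of (3).

- For stationary processes with $1/\kappa\preceq F\preceq\kappa$, the regret is $O(N^{-a})$, however irregular $F$ is.
- For stationary processes with $r$ bounded, no method can uniformly match even the best linear shrinkage.
- With no symmetry in time, the same failure occurs for bounded $\mathcal C$, as the subclass $p=T/3$, $r=N$ shows.

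From now on $K$ denotes constants depending only on $\kappa$, and $k\ge1$ denotes absolute constants. Both may change from line to line.

## III. A lower bound for coupled correlations

### A. Two ensembles with the same data

We construct two random choices of $\mathcal C$ that give $Y$ exactly the same distribution, but call for different cleanings. Put
$$b=\min(p,\lfloor N/200\rfloor),\qquad R=\max(100b,\lfloor r/2\rfloor).$$
For $N\ge200$ these satisfy
$$r/3\le R\le N/2,\qquad \frac1{200}\min\Big(1,\frac pr\Big)\le\frac bR\le\frac1{100}. \tag{4}$$

Let $m=T/p$. Each residue class modulo $m$ contains $p$ of the frequencies $\nu=0,\dots,T-1$. From each of the classes $1,\dots,\lfloor(m-1)/2\rfloor$ select $\lfloor p/b\rfloor$ disjoint blocks of $b$ frequencies. The number $n$ of blocks obeys $T/8\le nb\le T/2$. No two selected frequencies, equal or distinct, add up to zero modulo $T$.

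To block $\alpha$ attach the complex $N\times b$ matrix
$$W_\alpha=\sqrt{N/R}\;P_\alpha X_\alpha B_\alpha^{1/2}.$$
Here $X_\alpha$ has standard complex Gaussian entries, $P_\alpha$ is a uniformly random complex orthogonal projection, and all factors of all blocks are independent.

- In *ensemble 1*, $P_\alpha$ has rank $R$ and $B_\alpha=\mathbb I$.
- In *ensemble 2*, $P_\alpha$ has rank $2R$ and $B_\alpha=U_1^*U_1$, where $U_1$ is the upper half of a uniformly random $2R\times b$ isometry $U$.

Label the columns of $W_\alpha$ as $w_\nu$, with $\nu$ in block $\alpha$. The samples are
$$y_t=\sqrt{\frac2{nb}}\ \operatorname{Re}\sum_\nu w_\nu e^{2\pi\mathrm i\nu t/T}+\frac{x_t}{\sqrt{200}}, \tag{5}$$
where the $x_t$ are independent standard Gaussian vectors.

Given all the $P_\alpha$ and $B_\alpha$, the matrix $Y$ is Gaussian, with
$$C=\frac1n\sum_\alpha\frac NR\,\beta_\alpha\operatorname{Re}P_\alpha+\frac{\mathbb I}{200},\qquad \beta_\alpha=\frac{\operatorname{Tr}B_\alpha}{b}. \tag{6}$$
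Real parts are taken entrywise in this section. The Appendix checks that this Gaussian law belongs to $\mathcal G(p,r)$, except with probability at most $e^{-7T}$.

The key point is that $W_\alpha$ has the same law in both ensembles. This is the matrix beta-gamma identity [13], and the argument is short. Both laws are invariant under left and right multiplication by unitaries, so it suffices to compare singular values.

In ensemble 1, $(R/N)W^*W$ is a Wishart matrix with $R$ degrees of freedom. In ensemble 2 it is $B^{1/2}SB^{1/2}$, where $S$ is Wishart with $2R$ degrees of freedom and independent of $U$. This matrix has the spectrum of $S^{1/2}BS^{1/2}$, which is the Gram matrix of the upper half of $US^{1/2}$. Since $US^{1/2}$ is a standard Gaussian matrix, that Gram matrix is again Wishart with $R$ degrees of freedom.

### B. Second moments

Let $B^\circ=B-(\operatorname{tr}B)\mathbb I$. If $H_1,\dots,H_n$ are independent copies of a unitarily invariant Hermitian matrix $H$, then
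$$\Big\langle\Big\|\frac1n\sum_\alpha\operatorname{Re}H_\alpha^\circ\Big\|_2^2\Big\rangle=\theta\,\langle\|H^\circ\|_2^2\rangle,\qquad \theta=\frac{N+2}{2(N+1)n}\ge\frac bT. \tag{7}$$
Indeed, $H^\circ$ is centered and isotropic in a space of dimension $N^2-1$, and $\operatorname{Re}$ projects onto a subspace of dimension $(N+2)(N-1)/2$.

Put $d_1=(N-R)/R$ and $d_2=(N-2R)/2R$, so that $0\le d_2\le d_1/2$. In ensemble 2 each diagonal entry of $B$ has the law $\mathrm{Beta}(R,R)$. Hence $\beta$ has mean $1/2$ and variance at most $1/(8R+4)$. By (6) and (7), the signal strengths $s_j=\langle\|C^\circ\|_2^2\rangle_j$ of the two ensembles satisfy
$$s_1=\theta d_1,\qquad s_2=4\langle\beta^2\rangle\,\theta d_2\ge\theta d_2 .$$

Next consider $V=\langle\|E^\circ\|_2^2\rangle$, which is common to both ensembles. Without the white noise in (5), $E$ would equal $(nb)^{-1}\sum_\alpha\operatorname{Re}W_\alpha W_\alpha^*$. The first two Wishart moments give $\langle\operatorname{tr}WW^*/b\rangle=1$ and $\langle\|WW^*/b\|_2^2\rangle=N/b+N/R$.

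White noise of variance $\epsilon=1/200$ adds a cross term and a quadratic term to $E^\circ$. They are centered and uncorrelated given the $W_\alpha$, and together contribute at most $(2\epsilon+\epsilon^2)(N+1)/T$. With $V_0=\theta(N-b)/b\ge(N-b)/T$, we get from (4) and (7)
$$V\le V_0\Big[1+\frac{N+1}{N-b}\Big(\frac bR+2\epsilon+\epsilon^2\Big)\Big]\le1.03\,V_0 .$$

Finally, let $\mu_j$ be the conditional mean of $C^\circ$ in ensemble $j$, given all the $W_\alpha$ and $x_t$. Let $Q$ project onto the column space of a block $W$, which has dimension $b$. We have $PQ=Q$, and given $(W,B)$ the law of $P$ is invariant under the unitaries fixing $W$. Therefore
$$\langle P^\circ\mid W,B\rangle=\frac{N-\operatorname{rank}P}{N-b}\,Q^\circ .$$
Put $\hat\beta=\langle\beta\mid W\rangle_2$, which is a function of $W^*W$. Then
$$\bar\mu:=\frac{\mu_1+\mu_2}2=\frac1n\sum_\alpha\frac{d_1+2d_2\hat\beta_\alpha}2\,\frac N{N-b}\operatorname{Re}Q_\alpha^\circ .$$
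Since $\|Q^\circ\|_2^2=b(N-b)/N^2$, equation (7) gives
$$\langle\|\bar\mu\|_2^2\rangle\le\frac{\theta^2}{4V_0}\Big[(d_1+d_2)^2+\frac{d_2^2}{2R+1}\Big].$$

### C. The cost of confusing the ensembles

The data have the same law in the two ensembles. So for every estimator,
$$\frac12\sum_j\langle\|\Xi-C\|_2^2\rangle_j\ \ge\ \frac{s_1+s_2}2+\big\langle\|\Xi^\circ-\bar\mu\|_2^2-\|\bar\mu\|_2^2\big\rangle\ \ge\ \frac{s_1+s_2}2-\langle\|\bar\mu\|_2^2\rangle .$$

The oracle does at least as well as the linear shrinkage $(\operatorname{tr}C)\mathbb I+(s_j/V)E^\circ$. Given the model, $E$ has mean $C$, so this linear shrinkage has mean loss $s_j-s_j^2/V$ in ensemble $j$. The regret averaged over both ensembles is thus at least
$$\frac{s_1^2+s_2^2}{2V}-\langle\|\bar\mu\|_2^2\rangle\ \ge\ \frac{\theta^2}{V_0}\Big[\frac{(d_1-d_2)^2}4-0.03\,\frac{d_1^2+d_2^2}2-\frac{d_2^2}{804}\Big].$$
The bracket is at least $d_1^2/30$. Also $\theta^2/V_0\ge b^2/(NT)$ and $d_1\ge N/2R$. By (4), the average regret is at least
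$$\frac q{120}\Big(\frac bR\Big)^2\ge2\cdot10^{-7}\,q\,\min(1,p/r)^2 .$$

It remains to discard the models outside $\mathcal G(p,r)$. We may assume $0\preceq\Xi\preceq\kappa$, because projecting onto this convex set does not increase the loss in $\mathcal G(p,r)$. In (6) we always have $\|C\|\le N$. The exceptional models therefore contribute at most $(\kappa+N)^2e^{-7T}$, which is below $10^{-7}q/N^2$ for large $N$. This proves the lower bound in (3), also for the linear benchmark. ∎

## IV. Random matrix theory for the coupled model

### A. Matrix Dyson equation

Let $H=\sum_j\gamma_jH_j$, with fixed Hermitian $H_j$ and independent standard Gaussian $\gamma_j$, and put $\mathcal S(B)=\langle HBH\rangle$. Replacing the $\gamma_j$ by free semicircular variables gives a self-adjoint operator $h$. Let $\mathcal E$ be the partial trace over these variables, and let $M(Z)=\mathcal E(Z-h)^{-1}$ for a matrix $Z$ with $\operatorname{Im}Z\succ0$. We use two published facts.

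1. $M(Z)$ is the unique solution of $M^{-1}=Z-\mathcal S(M)$ with $\operatorname{Im}M\prec0$ [14].
2. If $\operatorname{Cov}H$ is the covariance matrix of the entries of $H$, then [15, Theorem 2.8]
$$\|\langle(Z-H)^{-1}\rangle-M(Z)\|\le\|\mathcal S(\mathbb I)\|\,\|\operatorname{Cov}H\|\,\|(\operatorname{Im}Z)^{-1}\|^5 .$$

For a law in $\mathcal G(p,r)$ and $\operatorname{Im}z>0$, take
$$H=\frac1{\sqrt T}\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix},\qquad G_z=(z-H)^{-1},\qquad M_z=M(z\mathbb I),\qquad L_z=M_z^{-1}.$$
The vectors $\psi_i=(e_i,v_i)/\sqrt2$ are eigenvectors of $H$ with eigenvalues $\sigma_i$. We have $\mathcal S(\mathbb I)=C\oplus q\bar A$, so $\|\mathcal S(B)\|\le K\|B\|$. Also $\|\operatorname{Cov}H\|\le2\|\mathcal C\|/T\le K/r$. Hence
$$\|\langle G_z\rangle-M_z\|\le\frac K{r(\operatorname{Im}z)^5},\qquad \|L_z\|\le|z|+\frac K{\operatorname{Im}z}. \tag{8}$$

Conjugation by $\mathbb I_N\oplus(-\mathbb I_T)$ commutes with $\mathcal S$, so by uniqueness $M_z$ is block diagonal. Superscripts $(1)$ and $(2)$ denote the $N\times N$ and $T\times T$ diagonal blocks.

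Let $\mathcal V$ be the space of complex $T\times T$ matrices with $B_{t+p,s+p}=B_{ts}$. Its dimension is at most $2pT$. By (a),
$$L_z^{(2)}=z-\langle Y^\top M_z^{(1)}Y\rangle/T\in\mathcal V. \tag{9}$$
This matrix is the only feature of $\mathcal C$ that we shall have to estimate.

### B. A two-resolvent identity

Let $J=0\oplus\mathbb I_T$ and
$$O_z=L_z^*JL_z-\mathcal S(J)=(-C)\oplus L_z^{(2)*}L_z^{(2)} .$$
Its diagonal elements compare the oracle with a temporal quantity:
$$2\,\psi_i^\top O_z\psi_i=|L_z^{(2)}v_i|^2-\xi_i. \tag{10}$$
We claim that
$$\|\langle G_z^*O_zG_z\rangle-J\|\le\frac Kr\Big(|z|+\frac1{\operatorname{Im}z}\Big)^k. \tag{11}$$
For a general observable, such an average can be of order $1/\operatorname{Im}z$. The fact that it stays bounded will force (10) to be small.

To prove (11), apply the two facts to $\tilde H=(-H)\oplus H$, with
$$Z=\begin{pmatrix}-\bar z&\varepsilon O_z\\0&z\end{pmatrix},\qquad \tilde M=\begin{pmatrix}-M_z^*&\varepsilon J\\0&M_z\end{pmatrix},\qquad \varepsilon=\frac{\operatorname{Im}z}{1+\|L_z\|^2+\|O_z\|}.$$
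Block inversion gives $\tilde M^{-1}=Z-\langle\tilde H\tilde M\tilde H\rangle$. We have $\operatorname{Im}Z\succeq\frac12\operatorname{Im}z$. Also $\operatorname{Im}\tilde M\prec0$, because
$$-\operatorname{Im}M_z=M_z(\operatorname{Im}L_z)M_z^*\succeq\operatorname{Im}z/\|L_z\|^2 .$$
So $\tilde M$ is the solution in fact 1. The upper right block of $(Z-\tilde H)^{-1}$ is $\varepsilon G_z^*O_zG_z$, and $\|\operatorname{Cov}\tilde H\|=2\|\operatorname{Cov}H\|$. Fact 2, divided by $\varepsilon$, gives (11).

### C. Regularity from white noise

We also need $L_z$ to vary slowly near the real axis. We obtain this from subordination, in the manner of [16,17].

By (c), $Y$ is distributed as the sum of a Gaussian matrix $Y_0$ and independent white noise of variance $1/\kappa$. Let $\mathcal S_0$ and $h_0$ correspond to $Y_0$, and put
$$g_j=\frac{\operatorname{Tr}M_z^{(j)}}T,\qquad \omega_1=z-\frac{g_2}\kappa,\qquad \omega_2=z-\frac{g_1}\kappa,\qquad \zeta=\omega_1\omega_2 .$$
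With $\Omega_z=\omega_1\mathbb I_N\oplus\omega_2\mathbb I_T$, the Dyson equation becomes $L_z=\Omega_z-\mathcal S_0(M_z)$. By uniqueness,
$$M_z=\mathcal E(\Omega_z-h_0)^{-1}. \tag{12}$$

Since $\operatorname{Im}L_z\succeq\operatorname{Im}\Omega_z$, the block traces of $-\operatorname{Im}M_z=M_z(\operatorname{Im}L_z)M_z^*$ give
$$|\operatorname{Im}g_1|\ge\frac{|\operatorname{Im}g_2|\,|g_1|^2}{\kappa q},\qquad |\operatorname{Im}g_2|\ge\frac{|\operatorname{Im}g_1|\,|g_2|^2}\kappa .$$
Thus $|g_1g_2|\le K$. The two blocks of $zM_z-\mathbb I=\mathcal S(M_z)M_z$ have equal traces, so $z(g_2-g_1)=1-q$. It follows that
$$\min_j|g_j|\le K,\qquad \max_j|g_j|\le K(1+|z|^{-1}),\qquad |\zeta|\le K(1+|z|^2). \tag{13}$$

The operator $h_0$ has only off-diagonal blocks, say $y$ and $y^*$. The diagonal blocks of $(\Omega_z-h_0)^{-1}$ are therefore $\omega_2(\zeta-yy^*)^{-1}$ and $\omega_1(\zeta-y^*y)^{-1}$. So $g_1=\omega_2\phi_1(\zeta)$ and $g_2=\omega_1\phi_2(\zeta)$ for fixed functions $\phi_j$, and
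$$z^2=\zeta\,\big(1+\phi_1(\zeta)/\kappa\big)\big(1+\phi_2(\zeta)/\kappa\big).$$
Hence the analytic map $z\mapsto\zeta$ is one-to-one on the upper half-plane. In particular, the integral of $|\zeta'|^2$ over a bounded region is the area of its image, which (13) controls.

## V. Nonlinear shrinkage for coupled correlations

### A. Shrinkage estimator

Equations (9)–(11) suggest the following procedure, with a bandwidth $0<\ell\le1/4$.

- For $w=x+\mathrm i\ell$, compute $G_w^{(2)}=w\,(w^2-Y^\top Y/T)^{-1}$.
- Let $\Pi$ be the orthogonal projection onto $\mathcal V$. For $p=1$ it averages each diagonal. Solve the linear system
$$\Pi\big[\hat L_w\,(G_w^{(2)}-\mathrm i\ell)\big]=\mathbb I,\qquad \hat L_w\in\mathcal V. \tag{14}$$
- For every $\sigma_i>0$, set
$$\boxed{\ \hat\xi_i=\frac1\ell\int_{\sigma_i}^{\sigma_i+\ell}\min\big(\kappa,\ |\hat L_{x+\mathrm i\ell}\,v_i|^2\big)\,dx\ } \tag{15}$$
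- If $N>T$, give the null space the eigenvalue that makes the trace equal to $\operatorname{Tr}E$, clipped to $[0,\kappa]$.

System (14) has exactly one solution, because $\operatorname{Im}\operatorname{tr}[B(G_w^{(2)}-\mathrm i\ell)B^*]\le-\ell\|B\|_2^2$ for all $B$.

### B. The Ledoit–Péché and Burda–Jarosz formulas

Two formal checks at $\ell\to0$, not used in the proof, relate (15) to (2). If $\mathcal V$ is replaced by the multiples of $\mathbb I$, then (14) gives $\hat L=\sigma/(1+u)$. Equation (15) becomes the Ledoit–Péché formula.

In the sandwich model, (9) gives $L^{(2)}=\sigma(\mathbb I-\chi_A(u)A)$. Averaging $|L^{(2)}v_i|^2$ over neighbouring singular vectors gives $-\operatorname{Im}\operatorname{Tr}L^{(2)}/\operatorname{Im}\operatorname{Tr}M^{(2)}$, which is the Burda–Jarosz formula.

### C. Proof of the upper bound

The regret of (15) never exceeds $\kappa^2$, so assume $p\le r$. Fix $\delta\in[\ell,1]$. Write $\Lambda$ for any quantity bounded by $K\delta^{-k}$, and $\mathsf{err}$ for any quantity bounded by $K\ell^{-k}p/r$. Put
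$$w=x+\mathrm i\ell,\qquad \Gamma_z=-\operatorname{Im}G_z,\qquad f_i=\ell/|w-\sigma_i|^2 ,$$
and let $\hat\xi_i(x)$ be the integrand of (15). Sums over $i$ run over $\sigma_i>0$.

*Step 1: restriction to the bulk.* The mean fraction of singular values above $1/\delta$ is at most $\kappa\delta^2$. On the window in (15) we have $f_i\ge1/(2\ell)$. Jensen's inequality gives
$$\mathcal L:=\Big\langle\frac1N\sum_i(\hat\xi_i-\xi_i)^2\Big\rangle\le K\delta^2+2\int_0^{2/\delta}\Big\langle\frac1N\sum_if_i\,(\hat\xi_i(x)-\xi_i)^2\Big\rangle dx. \tag{16}$$
Since $\Gamma_w\succeq\sum_if_i\psi_i\psi_i^\top$, taking either block trace and using (8) yields
$$\Big\langle\frac1N\sum_if_i\Big\rangle\le K\min_j|\operatorname{Im}g_j(w)|+\mathsf{err}.$$

Define the bulk as
$$\mathcal B=\{x\in[\delta,2/\delta]:\ \min_j|\operatorname{Im}g_j(w)|\ge\delta^2\}.$$
By (13), the points outside $\mathcal B$ contribute at most $K\delta+\mathsf{err}$ to (16). For $x\in\mathcal B$ we have $\operatorname{Im}\Omega_w\succeq\delta^2/\kappa$. Then (12) bounds $\|M_w\|$, $\|L_w\|$ and $\|O_w\|$ by $\Lambda$.

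*Step 2: individual eigenvectors.* We bound diagonal elements by a trace with two resolvents, a device used for Wigner matrices in [18]. Let $x\in\mathcal B$, $O=O_w$, $\eta=\ell^{3/2}\le\ell/2$ and $z=x+\tau+\mathrm i\eta$. Expanding in the eigenbasis of $H$ and dropping nonnegative terms,
$$\frac1N\sum_i\frac{\eta^2(\psi_i^\top O\psi_i)^2}{|z-\sigma_i|^4}\le\operatorname{tr}(\Gamma_zO\Gamma_zO)=\frac12\operatorname{tr}(G_z^*OG_zO)-\frac12\operatorname{Re}\operatorname{tr}(G_zOG_zO).$$

Multiply by $2\eta$ and integrate against the Poisson kernel $\varphi(\tau)$ of width $\ell-\eta$. On the left, keep the range $|x+\tau-\sigma_i|\le\eta$, where $\varphi\ge f_i/4\pi$. The last trace is bounded and analytic for $\operatorname{Im}z\ge\eta$, so its integral is its value at $w$. The result is
$$\frac1{4\pi N}\sum_if_i(\psi_i^\top O\psi_i)^2\le\int\varphi(\tau)\,\eta\operatorname{tr}(G_z^*OG_zO)\,d\tau+\frac\eta\ell\|O\|^2\operatorname{tr}\Gamma_w. \tag{17}$$
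By (8) and (13), the last term has mean at most $\Lambda\ell^{1/2}+\mathsf{err}$.

For the integral we use the bound, valid for any matrix $B$,
$$\eta\,|\operatorname{tr}(G_z^*BG_zO)|\le\|B\|\,\|O\|\operatorname{tr}\Gamma_z. \tag{18}$$
Since $\int\operatorname{tr}\Gamma_z\,d\tau\le K$, the range $|\tau|>\delta/2$ contributes at most $\Lambda\ell$. For $|\tau|\le\delta/2$ we claim
$$\eta\,\langle\operatorname{tr}(G_z^*OG_zO)\rangle\le\Lambda D+\mathsf{err},\qquad D=|z-w|+|\zeta(z)-\zeta(w)|. \tag{19}$$

To see this, note that $\omega_2-\omega_1=(1-q)/(\kappa z)$ and $(\omega_1+\omega_2)^2=4\zeta+(\omega_2-\omega_1)^2$. The values of $\omega_1+\omega_2$ at $z$ and $w$ add up to a number with imaginary part at least $\delta^2/\kappa$. Dividing the difference of their squares by this number gives $\|\Omega_z-\Omega_w\|\le\Lambda D$. Also $\langle\operatorname{tr}\Gamma_z\rangle\le\Lambda+\mathsf{err}$ by (8) and (13). There are now two cases.

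- If $\|\Omega_z-\Omega_w\|>\delta^2/2\kappa$, then $1\le\Lambda D$, and (18) with $B=O$ gives (19).
- Otherwise, (12) and the resolvent identity give $\|M_z-M_w\|\le\Lambda D$, and hence $\|O_z-O\|\le\Lambda D$. Write the first $O$ in (19) as $O_z+(O-O_z)$. By (11) the first part contributes at most $\Lambda\eta+\mathsf{err}$, and $\eta\le D$. The second part is bounded by (18).

It remains to integrate $D$. By Sec. IV C, the integral of $|\zeta'|^2$ over the upper half-disc of radius $5/\delta$ is at most $\Lambda$. The mean value inequality on discs of radius $\eta$ then gives
$$\int_{-3/\delta}^{3/\delta}|\zeta'(x+\mathrm it)|^2dx\le\Lambda/\eta\qquad(\eta\le t\le\ell).$$
Integrating $\zeta'$ along the segment from $w$ to $z$ and using Cauchy–Schwarz in $x$,
$$\int_{\mathcal B}D\,dx\le\Lambda\eta^{-1/2}(|\tau|+\ell).$$
Against $\varphi$ on $|\tau|\le\delta/2$, this integrates to at most $\Lambda\ell^{1/4}\log(1/\ell)$. Altogether, (17) gives
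$$\int_{\mathcal B}\Big\langle\frac1N\sum_if_i(\psi_i^\top O_w\psi_i)^2\Big\rangle dx\le\Lambda\ell^{1/5}+\mathsf{err}. \tag{20}$$

*Step 3: estimation of $L$.* For $x\in\mathcal B$, abbreviate $L=L_w^{(2)}$ and $G=G_w^{(2)}$, and put $\rho=\|\Pi(\mathbb I-LG)\|_2$. By (8), $\|\mathbb I-L\langle G\rangle\|_2^2\le\mathsf{err}$.

For $\|B\|_2=1$, the function $\operatorname{tr}(B^*LG)$ of the entries of $Y$ has squared Lipschitz constant at most $2\|L\|^2/(\ell^4NT)$. By the Gaussian Poincaré inequality and (c), its variance is at most $\Lambda/(\ell^4rT)$. Summing over an orthonormal basis of $\mathcal V$, which has at most $2pT$ elements, gives $\langle\rho^2\rangle\le\mathsf{err}$. This is where the ratio $p/r$ arises.

By (9), the difference $\Delta=\hat L_w-L$ lies in $\mathcal V$. By (14),
$$\Pi[\Delta(G-\mathrm i\ell)]=\Pi(\mathbb I-LG)+\mathrm i\ell L .$$
Taking the inner product with $\Delta$, and then the imaginary part,
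$$\operatorname{tr}(\Delta\Gamma_w^{(2)}\Delta^*)+\ell\|\Delta\|_2^2\le(\rho+\ell\|L\|_2)\|\Delta\|_2 .$$
The first term is therefore at most $(\rho+\ell\|L\|_2)^2/4\ell$. Since $\Gamma_w^{(2)}\succeq\frac12\sum_if_iv_iv_i^\top$,
$$\Big\langle\frac1N\sum_if_i|\Delta v_i|^2\Big\rangle\le\Lambda\ell+\mathsf{err}. \tag{21}$$

*Step 4: conclusion.* By (10) and $0\le\xi_i\le\kappa$,
$$(\hat\xi_i(x)-\xi_i)^2\le8\kappa|\Delta v_i|^2+8(\psi_i^\top O_w\psi_i)^2 .$$
Inserting (20) and (21) into (16) gives $\mathcal L\le K\delta+K\delta^{-k}\ell^{1/5}+\mathsf{err}$. Choose $\delta=\ell^{1/(10k)}$.

When $N>T$, the null space adds at most $\kappa\sqrt{\mathcal L}+\kappa\langle|\operatorname{tr}(E-C)|\rangle$ to the regret. The variance of $\operatorname{tr}E$ is $2\operatorname{Tr}\mathcal C^2/(NT)^2\le K/(rT)$. So for absolute constants $c,k>0$,
$$\mathcal R\le K\big(\ell^c+\ell^{-k}\sqrt{p/r}\big).$$
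The bandwidth $\ell=\frac14(p/r)^{1/(4k)}$ gives the upper bound in (3). ∎

## VI. Examples

The method of [1] draws on the spectrum of $E$ and on cross-validation. We show that neither source alone reaches the oracle, even for well-conditioned stationary sandwich models. All the models below lie in $\mathcal G(1,N)$, and $N/T\to q$.

### A. Example 1: estimators based on $E$ alone

Let $N\le T$ and $A_{ts}=e^{-|t-s|/3}$, so that $\operatorname{Tr}A^2/T\to\gamma=\coth(1/3)$. The first model has $C=\mathbb I$ and auto-correlations $A$. The second has independent samples and $C=UAU^\top$, where $U$ is a uniformly random $N\times T$ matrix with orthonormal rows.

By the polar decomposition of a Gaussian matrix, $E$ is distributed as $W^{1/2}(UAU^\top)W^{1/2}$ in the first model, where $W$ is a normalized Wishart matrix independent of $U$. In the second model it is distributed as $C^{1/2}WC^{1/2}$. The spectra coincide and both laws are orthogonally invariant, so $E$ has the same law in both.

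In the first model, $V=\langle\|E-\mathbb I\|_2^2\rangle\to q\gamma$. In the second, $\langle\|E-C\|_2^2\rangle\to q$, so $s=\langle\|C-\mathbb I\|_2^2\rangle\to q(\gamma-1)$.

Let $\Xi$ be any function of $E$, and put $x^2=\langle\|\Xi-\mathbb I\|_2^2\rangle$. In the first model its regret is $x^2$. In the second its mean loss is at least $s-2x\sqrt s$, while linear shrinkage achieves $s-s^2/V$. Comparing $x$ with $s^{3/2}/4V$ shows that one of the two regrets is at least
$$\frac{s^3}{16V^2}\ \longrightarrow\ \frac{q(\gamma-1)^3}{16\gamma^2}>0 .$$
When the auto-correlations are unknown, a formula must therefore look beyond $E$, as (15) does.

### B. Example 2: cross-validation and an echo

Moving-window cross-validation takes the eigenvectors $e_i$ of a training window of length $T$, computes $\xi_i^{\rm test}=e_i^\top E^{\rm test}e_i$ on the next $T_{\rm out}$ samples, and averages over folds. Let $T$ be even, let $T_{\rm out}/T$ tend to a constant in $(0,1/2)$, and take
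$$y_t=(2x_t+x_{t-T/2})/\sqrt5$$
with independent standard Gaussian vectors $x_t$. Here $C=\mathbb I$, so every oracle eigenvalue is 1.

Each test sample has correlation $2/5$ with exactly one training sample. In each fold, Wick's theorem gives
$$\Big\langle\frac1N\sum_i\lambda_i(\xi_i^{\rm test}-1)\Big\rangle=\langle\operatorname{tr}(EE^{\rm test})\rangle-1=\frac4{25}\,\frac{N+1}T .$$
The Poincaré inequality gives $\operatorname{Var}\lambda_i\le K\langle\lambda_i\rangle/T$, and $\langle\|E^{\rm test}\|_2^2\rangle$ is bounded. We may therefore replace $\lambda_i$ by $\langle\lambda_i\rangle$ at a cost $o(1)$, and then average over folds.

Since $\langle\operatorname{tr}E^2\rangle\le1+2q$ for large $N$, Cauchy–Schwarz shows that the cross-validated eigenvalues obey
$$\Big\langle\frac1N\sum_i(\xi_i^{\rm cv}-1)^2\Big\rangle\ge\frac{(4q/25)^2}{1+2q}-o(1).$$
Isotonic regression does not remove this error, because it cannot decrease the inner product with the monotone sequence $\langle\lambda_i\rangle$. For the same process, (15) has regret $O(N^{-a})$.

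## VII. Conclusions

For Gaussian data in the classes $\mathcal G(p,r)$, with $N$ and $T$ comparable, oracle cleaning is uniformly possible exactly when $r/p\to\infty$. In that regime the product structure assumed in [1] can be dropped, and one linear system in the time domain replaces the transform $\chi_A$. Outside it, two ensembles with identical data require different amounts of shrinkage, and no estimator serves both.

Several questions remain. We have not determined the exact rate in (3), our exponent $a$ is small, and we have not tested (15) numerically. The class constrains only the covariance of the observed window, and the lower bound uses sharp spectral lines plus white noise. We do not know whether it persists for processes that have a spectral density bounded by $\kappa N/r$. Finally, the upper bound relies on Gaussianity, on a white-noise component and on bounded $\bar A$. Removing the last assumption would cover long memory shared by all the variables.

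## Appendix: The two ensembles belong to the class

Condition on all $P_\alpha$ and $B_\alpha$, and let $Y_0$ be the first term of (5).

*Condition (a).* A time shift by $p$ multiplies all columns of $W_\alpha$ by one phase, since their frequencies agree modulo $m$. This leaves the conditional law of $W_\alpha$ unchanged.

*Condition (c).* The selected harmonics and their conjugates are orthogonal. So $(W_\alpha)\mapsto Y_0$ is $\sqrt{T/(nb)}$ times a real-linear isometry. As $B_\alpha\preceq\mathbb I$, the real covariance of $W_\alpha$ is at most $N/2R$. By (4), the spectrum of $\mathcal C$ lies in $[1/200,\ 12N/r+1/200]$.

*Condition (b).* The conditional mean of $W_\alpha^*W_\alpha$ is at most $2N\,\mathbb I$. A real unit vector $v$ has at most half of its squared norm on the selected harmonics. Hence $\langle|Y_0v|^2\rangle\le NT/(nb)\le8N$, and $\|\bar A\|\le9$.

It remains to bound $C_0=C-\mathbb I/200$, which is random. For a real unit vector $e$, each $N e^\top P_\alpha e$ is $N$ times a beta variable. It is therefore a conditional expectation of a gamma variable of shape $\operatorname{rank}P_\alpha\le2R$. By (6), $\beta_\alpha\le1$ and Jensen's inequality,
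$$\big\langle\exp\big(\tfrac12Rn\,e^\top C_0e\big)\big\rangle\le2^{2Rn}.$$
Since $Rn\ge12T$, the probability that $e^\top C_0e>4+q$ is at most $e^{-7T-6N}$. A $1/4$-net of the unit sphere has at most $9^N$ points and determines $\|C_0\|$ up to a factor of 2. Thus $\|C\|\le9+2q\le\kappa$ with probability at least $1-e^{-7T}$.

## References

[1] Z. Burda and A. Jarosz, *Cleaning large-dimensional covariance matrices for correlated samples*, arXiv:2107.01352.

[2] O. Ledoit and S. Péché, Probab. Theory Relat. Fields **151**, 233 (2011).

[3] J. Bun, R. Allez, J.-P. Bouchaud and M. Potters, *Rotational invariant estimator for general noisy matrices*, arXiv:1502.06736.

[4] B. Oriol, arXiv:2410.14420.

[5] Z. Lin and G. Pan, *Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators*, arXiv:2404.18173.

[6] H. Liu, A. Aue and D. Paul, Ann. Statist. **43**, 675 (2015).

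[7] B. Deitmar, *Spectral approximation for the separable covariance mixture model*, arXiv:2604.18181.

[8] A. Sancetta, J. Multivariate Anal. **99**, 949 (2008).

[9] D. Bartz and K.-R. Müller, *Covariance shrinkage for autocorrelated data*, Adv. Neural Inf. Process. Syst. **27** (2014).

[10] R. Xie and I. M. Johnstone, *Nonparametric shrinkage estimation of high-dimensional variance component matrices*, arXiv:2610.33431.

[11] B. Efron, Ann. Appl. Stat. **3**, 922 (2009).

[12] P. D. Hoff, *Limitations on detecting row covariance in the presence of column covariance*, arXiv:1512.09020.

[13] I. Olkin and H. Rubin, Ann. Math. Statist. **35**, 261 (1964).

[14] J. W. Helton, R. Rashidi Far and R. Speicher, Int. Math. Res. Not. **2007**, rnm086.

[15] A. S. Bandeira, M. T. Boedihardjo and R. van Handel, *Matrix concentration inequalities and free probability*, Invent. Math. **234**, 419 (2023), arXiv:2108.06312.

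[16] P. Biane, Indiana Univ. Math. J. **46**, 705 (1997).

[17] R. B. Dozier and J. W. Silverstein, J. Multivariate Anal. **98**, 1099 (2007).

[18] G. Cipolloni, L. Erdős and D. Schröder, Commun. Math. Phys. **388**, 1005 (2021).
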